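\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[paper=a4paper,textwidth=170mm,textheight=250mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Sharp measurement thresholds for the support recovery\\ of compressed correlated signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $J$ sensors, each taking $M$ Gaussian measurements of a signal made of $S$ atoms out of $K$. The supports are linked by an unknown vector of transformations from a finite family $\cT$, and the decoder may miss a fraction $\alpha$ of the atoms. Fawzi, To\v{s}i\'c and Frossard proved that joint thresholding succeeds once $MJ\eta^2$ exceeds about $35.4\,\kappa^2\alpha^{-2}\log(4SJK|\cT|)$, where $\eta$ is the thresholding margin and $\kappa$ is the ratio of the largest to the smallest signal norm. We show that, for small margins and few measurements per sensor, the exact minimax threshold is
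\[
MJ\eta^2=2\log\frac KS+\frac{2\Lambda}{\alpha S}\log|\cT|,
\]
where $\Lambda$ is an upper isometry constant of the dictionary, equal to $1$ for an orthonormal basis. A new decoder succeeds above this value, and every decoder fails below it. For unrestricted dictionaries, $\alpha<1/2$ and large families, the threshold is $(4/\alpha)\log|\cT|$. We also give a non-asymptotic bound for the original algorithm, which has the optimal order once the measurement vectors are normalized.
\end{abstract}

\section{Introduction}

A sensor network can compensate for a small number of measurements per node by decoding related signals together. The best understood relation is a common support. It can be found from one measurement per sensor in a large network \cite{Baron}. For coefficients of arbitrary signs and comparable sizes, the required number of sensors is of order $(S/M)^2\log K$ when $\log K\lesssim M<S/2$ \cite{Ramesh}. For a single signal, thresholding is analysed in \cite{Rauhut,Fletcher} and limits on partial recovery are given in \cite{ReevesGastpar}. In the Gaussian sequence model, the threshold $2\log(K/S)$ is known \cite{Butucea}, and the identification of a mean vector within a known finite family is studied in \cite{Krishnamurthy}.

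When the sensors see a scene from different positions, the supports agree only up to unknown transformations. For this model, Fawzi, To\v{s}i\'c and Frossard \cite{FTF} introduced Joint Thresholding (JT). Their main theorem states that the fraction $R$ of recovered atoms satisfies
\begin{equation}\label{old}
\PP(R<1-\alpha)\le 4SJK|\cT|\exp\left(-C\,\frac{\alpha^2MJ\eta^2}{\kappa^2}\right),\qquad C^{-1}\approx35.4 .
\end{equation}
To our knowledge, this is still the best guarantee for the model, and no converse is known.

In this paper, we determine the cost of the unknown transformations under the assumptions of \cite{FTF}. We first show that the exponent of JT is larger than in Eq.(\ref{old}) by a factor of order $\kappa S/(\alpha\Lambda)$. For an orthonormal basis, this gain includes the full sparsity $S$. We then build a decoder that reaches the threshold stated in the abstract, and we prove a strong converse with the same constants. The decoder adapts the sequential aggregation scheme of Audibert \cite{Audibert}. The converse uses the change of measure of Arimoto \cite{Arimoto}, the subset decomposition familiar from multiple access channels \cite{Gallager}, and a second moment computation in the spirit of Reeves \cite{Reeves}.

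\section{Problem formulation}

The dictionary $\mathcal D$ consists of $K$ unit vectors of $\mathbb R^N$, called atoms, which form the columns of $\Phi$. For $1\le j\le J$, the signal $y_j\neq0$ is a linear combination of a set $\Delta_j^*$ of $S$ atoms. Sensor $j$ transmits
\[
s_j=A_jy_j\in\mathbb R^M,
\]
and all the entries of $A_1,\dots,A_J$ are independent $\mathcal N(0,1/M)$ variables. We write $u_j=y_j/\|y_j\|$ and $\kappa=\max_j\|y_j\|/\min_j\|y_j\|$. Norms are Euclidean and logarithms are natural.

A candidate $T=(T_1,\dots,T_J)$ is a vector of permutations of $\mathcal D$, with $T_1$ the identity.\footnote{Injectivity and the normalization of the atoms are implicit in the analysis of \cite{FTF}.} We are given a finite family $\cT$ of candidates, and $\Delta_j^*=T_j^*(\Delta_1^*)$ for all $j$ and some unknown $T^*\in\cT$. A decoder knows $\{s_j\}$, $\{A_j\}$, $\Phi$, $S$ and $\cT$, and may be randomized. It returns sets $\widehat\Delta_j$ of $S$ atoms, and its \emph{recovery rate} is
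\[
R=\frac1{SJ}\sum_{j=1}^J|\widehat\Delta_j\cap\Delta_j^*|.
\]

We describe the dictionary by a number $\Lambda\in[1,2S]$ such that $\|\Phi x\|^2\le\Lambda\|x\|^2$ for all $x\in\{0,\pm1\}^K$ with at most $2S$ nonzero entries. This is not a restriction, since $\Lambda=2S$ is always valid. One can take $\Lambda=1$ for an orthonormal basis, and $\Lambda=1+\delta_{2S}$ if $\Phi$ has restricted isometry constant $\delta_{2S}<1$. For sets of $S$ atoms, let $v(\Delta)=\sum_{\varphi\in\Delta}\varphi$ and $d(\Delta,\Delta')=|\Delta\setminus\Delta'|$. Then $d$ is a metric and
\begin{equation}\label{iso}
\|v(\Delta)-v(\Delta')\|^2\le2\Lambda\,d(\Delta,\Delta').
\end{equation}

\section{Joint thresholding algorithms}

The JT decoder of \cite{FTF} maximizes the score
\[
\Psi(\Delta,T)=\sum_{j=1}^J s_j\cdot A_j\,v(T_j(\Delta))
\]
over $T\in\cT$ and $|\Delta|=S$, and returns the sets $T_j(\Delta)$. For fixed $T$, the maximum is found by keeping the $S$ largest values of $\sum_js_j\cdot A_jT_j(\varphi)$. We call \emph{normalized JT} the same algorithm applied to the vectors $s_j/\|s_j\|$.

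Our new decoder, Reinforced Joint Thresholding (RJT), works with blocks of measurements. A \emph{block} is a set $I$ of rows of one matrix $A_j$, and its \emph{proxy} is
\[
w=\sqrt M\,(A_j)_I^{\mathrm T}\,(s_j)_I\big/\|(s_j)_I\|\in\mathbb R^N .
\]
Let $\mu_m$ be the expected norm of a standard Gaussian vector of $\mathbb R^m$. From $\mu_m\mu_{m+1}=m$ and $\mu_{m+1}^2\le m+1$, we get $\max(m-1,m/2)\le\mu_m^2\le m$. RJT is given in Algorithm \ref{rjt}. It uses $\Lambda$ and the margin $\eta$ defined in the next section.

\begin{algorithm}[ht]
\caption{Reinforced Joint Thresholding (RJT)}\label{rjt}
\textbf{Input:} $\{s_j\}$, $\{A_j\}$, $\Phi$, $S$, $\cT$, $\eta$, $\Lambda$, and positive integers $M_0,m,n$ with $M_0+mn\le M$\\
\textbf{Output:} supports $\{\widehat\Delta_j\}$
\begin{algorithmic}
\STATE \textbf{1.} At each sensor, form one initial block of $M_0$ rows and $n$ further blocks of $m$ rows, all disjoint. Number the further blocks $t=1,\dots,nJ$. Let $j(t)$ be the sensor of block $t$ and $w_t$ its proxy.
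\STATE \textbf{2.} Let $w_j^0$ be the proxies of the initial blocks. For every $T\in\cT$, let $\Delta^T$ consist of the $S$ atoms with the largest values of $\sum_jw_j^0\cdot T_j(\varphi)$, and put $\Delta_j^T=T_j(\Delta^T)$.
\STATE \textbf{3.} Set $\lambda=\mu_m\eta/\Lambda$ and $\gamma=\mu_m^2\eta^2/(2\Lambda)$. Starting from the uniform distribution $\pi_1$ on $\cT$, compute for $t=1,\dots,nJ$:
\[
\ell_t(\Delta)=\sum_T\pi_t(T)\,d(\Delta,\Delta^T_{j(t)}),\quad
F_t(\Delta)=\lambda\,w_t\cdot v(\Delta)-\gamma\,\ell_t(\Delta),\quad
\pi_{t+1}(T)\propto\pi_t(T)\,e^{F_t(\Delta^T_{j(t)})}.
\]
\STATE \textbf{4.} Independently for each $j$, draw $t$ uniformly among the $n$ indices with $j(t)=j$, draw $T$ from $\pi_t$, and return $\widehat\Delta_j=\Delta_j^T$.
\end{algorithmic}
\end{algorithm}

Step 2 attaches a support to each candidate and accounts for the term $2\log(K/S)$ of the threshold. Step 3 weighs the candidates and accounts for the other term. Its penalty favours supports that agree with the current consensus, and it is tuned to offset the variance of the scores. As with JT, the running time is linear in $|\cT|$.

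\section{Theoretical analysis}

We keep the two assumptions of \cite{FTF}. For every $j$:
\begin{itemize}
\item The support stands out by a margin $\eta>0$: $\ \min_{\varphi\in\Delta_j^*}|u_j\cdot\varphi|>\max_{\varphi\notin\Delta_j^*}|u_j\cdot\varphi|+\eta$.
\item The correlations on the support are nonnegative: $\ u_j\cdot\varphi\ge0$ for $\varphi\in\Delta_j^*$.
\end{itemize}
Pairing missed atoms with false ones, we obtain for every set $\Delta$ of $S$ atoms
\begin{equation}\label{margin}
u_j\cdot\big(v(\Delta_j^*)-v(\Delta)\big)\ge\eta\,d(\Delta,\Delta_j^*).
\end{equation}
We set
\[
\rho=\frac{\eta^2S}{\Lambda},\qquad \Gamma(L)=2\log\frac KS+\frac{2\Lambda}{\alpha S}\log L .
\]
Since $\eta S<u_j\cdot v(\Delta_j^*)\le\sqrt{\Lambda S}$, we have $\rho<1$. For an orthonormal basis, $\rho$ is essentially the ratio of the smallest to the average squared coefficient, as used in \cite{Fletcher}.

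Call a random vector $\xi$ \emph{regular} if it is centered and has the law of a $1$-Lipschitz image of a standard Gaussian vector. A concatenation of independent regular vectors is regular. Gaussian concentration \cite[Theorems 5.5 and 5.6]{BLM} gives, for every real $\sigma$-Lipschitz function $F$ and $x\ge0$,
\begin{equation}\label{conc}
\E e^{F(\xi)-\E F(\xi)}\le e^{\sigma^2/2},\qquad \PP\big(F(\xi)\ge\E F(\xi)+x\big)\le e^{-x^2/(2\sigma^2)} .
\end{equation}
In particular, $\E(\xi\cdot z)^2\le\|z\|^2$. Our upper bounds start from a standard Gaussian decomposition.

\begin{lem}\label{proxy}
Let $w$ be the proxy of a block $I$ of $m$ rows at sensor $j$, let $\chi=\sqrt M\|(s_j)_I\|/\|y_j\|$, and let $P_j$ be the orthogonal projection onto $u_j^\perp$. In law,
\[
w=\chi u_j+P_jg,
\]
where $\chi$ is the norm of a standard Gaussian vector of $\mathbb R^m$ and $g$ is an independent standard Gaussian vector. The variables $\chi-\mu_m$ and $w-\mu_mu_j$ are regular.
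\end{lem}

The proof is in Appendix A. Our first result concerns the original algorithm and holds for all values of the parameters.

\begin{thm}[Recovery rate of JT]\label{thmJT}
Let $0<\alpha\le1$. If $MJ\eta^2\ge1600\,\kappa\log\frac{eK}{\alpha S}$, then JT satisfies
\begin{equation}\label{new}
\PP(R\le1-\alpha)\le5|\cT|\exp\left(-\frac S\Lambda\cdot\frac{\alpha MJ\eta^2}{256\,\kappa}\right).
\end{equation}
For normalized JT, the statement holds with $\kappa$ replaced by $1$.
\end{thm}

The proof is in Appendix B. Up to numerical constants, which we have not optimized, the hypothesis holds whenever Eq.(\ref{old}) is informative. Even for $\Lambda=2S$, the factor $\alpha^2/\kappa^2$ of Eq.(\ref{old}) becomes $\alpha/\kappa$.

The next two theorems identify the constants. In both, $\alpha,\varepsilon\in(0,1)$ are fixed and all the other parameters vary along a sequence.

\begin{thm}[Recovery rate of RJT]\label{thmRJT}
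Suppose that $M$, $J$ and $MJ\eta^2$ tend to infinity, that $\rho\to0$, and that
\[
MJ\eta^2\ge(1+\varepsilon)\,\Gamma(L).
\]
With $M_0,m,n$ as in Eq.(\ref{param}), RJT satisfies $\PP(R>1-\alpha)\to1$. The convergence is uniform over the dictionaries with constant $\Lambda$, the families with $|\cT|\le L$, and the signals that satisfy the assumptions.
\end{thm}

We say that the rate $1-\alpha$ is \emph{unachievable} if there are dictionaries with constant $\Lambda$, families with $|\cT|\le L$, and distributions on signals satisfying the assumptions, such that $\PP(R\ge1-\alpha)\to0$ for every decoder. The signals are drawn independently of the matrices, and the decoder may know their distribution.

\begin{thm}[Converse for all decoders]\label{thmLB}
Let $J\to\infty$. The rate $1-\alpha$ is unachievable in each of the following cases.
\begin{enumerate}
\item $\Lambda$ is an integer, $K/S\to\infty$, $\limsup\rho<1$, $M=o(\rho S/\Lambda)$, and
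\[
MJ\eta^2\le(1-\varepsilon)(1-\rho)\,\Gamma(L).
\]
For $\Lambda=1$, the dictionary can be taken to be an orthonormal basis.
\item $\Lambda=2S$, $\alpha<1/2$, $K>2S$, $L\to\infty$, $M\eta^2\to0$, $M=o(\eta^2S)$, and
\[
MJ\eta^2\le(1-\varepsilon)\,\frac4\alpha\log L .
\]
\end{enumerate}
\end{thm}

These theorems are proved in Appendices C and D. A converse needs some upper limit on $M$: the measurements are noiseless, so for $M>S$ an exhaustive search almost surely recovers each signal separately. By Theorem \ref{thmJT}, normalized JT succeeds in case 1 as soon as $MJ\eta^2\ge801\,\Gamma(L)$. It is therefore optimal up to a constant factor there, even if $\rho$ does not tend to $0$. When $\rho\to0$, RJT closes the remaining gap.

\begin{cor}[Sharp threshold]\label{sharp}
Let $M,J\to\infty$, and define $\Gamma^*$ in the following two regimes.
\begin{enumerate}
\item If $\Lambda$ is an integer, $K/S\to\infty$, $\rho\to0$ and $M=o(\rho S/\Lambda)$, let $\Gamma^*=\Gamma(L)$.
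\item If the dictionary is unrestricted, $\alpha<1/2$, $K>2S$, $\log(K/S)=o(\log L)$, $M\eta^2\to0$ and $M=o(\eta^2S)$, let $\Gamma^*=(4/\alpha)\log L$.
\end{enumerate}
If $MJ\eta^2\ge(1+\varepsilon)\Gamma^*$, RJT reaches the rate $1-\alpha$ with probability tending to $1$. If $MJ\eta^2\le(1-\varepsilon)\Gamma^*$, this rate is unachievable.
\end{cor}

\begin{proof}
In both regimes, $\Gamma^*\to\infty$. In the second, $\Lambda=2S$ gives $\rho=\eta^2/2\to0$ and $\Gamma(L)\sim\Gamma^*$. Apply Theorems \ref{thmRJT} and \ref{thmLB} with $\varepsilon/2$.
\end{proof}

\section{Examples}

\subsection{Independent transformations}

Suppose that each sensor $j\ge2$ has $l\ge2$ possible transformations, so that $|\cT|=l^{J-1}$. Take an orthonormal basis and let $J\to\infty$ with the other parameters fixed. The sufficient conditions for JT given by Eq.(\ref{old}) and Eq.(\ref{new}) are, respectively,
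\[
M>\frac{\kappa^2\,S\log l}{C\alpha^2\rho}\qquad\text{and}\qquad M>\frac{256\,\kappa\log l}{\alpha\rho}.
\]
The first never allows $M\le S$. The second does not depend on the sparsity for a given $\rho$.

\subsection{Two sharp regimes}

Take an orthonormal basis with $K=S^2$, $\rho=1/\log S$, $J=\lfloor S\log S\rfloor$ and $L=l^{J-1}$, with $l$ fixed and $S\to\infty$. Both terms of $\Gamma$ matter here, and Corollary \ref{sharp} places the transition at $M\sim2(1+\alpha^{-1}\log l)\log S$. Eq.(\ref{old}) requires $M$ of order $S\log S$.

For unrestricted dictionaries and $\alpha<1/2$, take $\eta=1/M$, $J=M^2$, $S=M^4$ and $K=3S$, with $M\to\infty$. The largest families that can always be handled have $\log L\sim\alpha M/4$. Eq.(\ref{old}) covers only $\log L<C\alpha^2M/\kappa^2$.

\section{Conclusion}

For small margins and few measurements per sensor, the costs of finding the reference support and of finding the transformations add up, with constants that we have determined exactly. Unequal signal energies carry no cost. The converse is a worst case statement over families of a given size, and a particular family may be easier. The exact constant for fixed $\rho$ remains open, as does the question of reaching the threshold on large product families without enumerating them.

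\section*{Appendix A: Proof of Lemma \ref{proxy}}

The matrix $G=\sqrt M(A_j)_I$ is standard Gaussian, so $z=Gu_j$ is a standard Gaussian vector independent of $GP_j$. We have $\chi=\|z\|$ and
\[
w=G^{\mathrm T}z/\|z\|=\|z\|u_j+(GP_j)^{\mathrm T}z/\|z\| .
\]
Given $z$, the last term has the law of $P_jg$. The map $(z,g)\mapsto\|z\|u_j+P_jg$ is $1$-Lipschitz because its two terms are orthogonal, and so is $z\mapsto\|z\|$. \qed

\section*{Appendix B: Proof of Theorem \ref{thmJT}}

A \emph{configuration} is a vector $b=(\Delta_j)_j=(T_j(\Delta))_j$ with $T\in\cT$ and $|\Delta|=S$. Put $k_j(b)=d(\Delta_j,\Delta_j^*)$ and $k(b)=\sum_jk_j(b)$. For the output $\widehat b$, the event $R\le1-\alpha$ reads $k(\widehat b)\ge\alpha SJ$. We proceed in three steps.

\paragraph{1. A uniform deviation bound.}
Let $\xi=(\xi_j)_j$ be regular. Let $\omega_j>0$ be weights with $\Omega=\sum_j\omega_j\ge\Omega_0>0$. Let $\psi_j(\varphi)$ be deterministic vectors, write $\psi_j(\Delta)=\sum_{\varphi\in\Delta}\psi_j(\varphi)$, and assume that for some $\Lambda'>0$
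\[
\|\psi_j(\varphi)\|^2\le\omega_j,\qquad\|\psi_j(\Delta)-\psi_j(\Delta')\|^2\le2\Lambda'\omega_j\,d(\Delta,\Delta').
\]
Define $k_\omega(b)=\sum_j\omega_jk_j(b)$ and $Z(b)=\sum_j\xi_j\cdot(\psi_j(\Delta_j)-\psi_j(\Delta_j^*))$. We claim that, if $t>0$ and $t^2\Omega_0\ge200\log\frac{eK}{\alpha S}$, then
\begin{equation}\label{dev}
\PP\big(\exists b:\ k_\omega(b)\ge\alpha S\Omega_0,\ Z(b)\ge t\,k_\omega(b)\big)\le2|\cT|\exp\left(-\frac{\alpha St^2\Omega_0}{32\Lambda'}\right).
\end{equation}

Fix $T$ and set $k_0=\alpha S\Omega_0$. Let $\mathcal B$ be the set of configurations built from $T$ with $k_\omega\ge k_0$; we may assume it is nonempty. The function $F=\max_{b\in\mathcal B}Z(b)/k_\omega(b)$ is $\sigma$-Lipschitz in $\xi$, with $\sigma^2=2\Lambda'/k_0$.

Let $b^0$ minimize $k_\omega$ over $\mathcal B$, and let $\Delta^0$ be its reference support. For $b\in\mathcal B$ with reference support $\Delta$, the triangle inequality gives
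\[
\Omega\,d(\Delta,\Delta^0)\le k_\omega(b)+k_\omega(b^0)\le2k_\omega(b).
\]
With $\zeta_\varphi=\sum_j\xi_j\cdot\psi_j(T_j(\varphi))$, we have for every $x>0$
\[
Z(b)-Z(b^0)=\sum_{\varphi\in\Delta\setminus\Delta^0}\zeta_\varphi-\sum_{\varphi\in\Delta^0\setminus\Delta}\zeta_\varphi\le2x\,d(\Delta,\Delta^0)+\sum_{\varphi\in\mathcal D}(|\zeta_\varphi|-x)_+ .
\]
Therefore
\[
F\le\frac{Z(b^0)_+}{k_\omega(b^0)}+\frac{4x}\Omega+\frac1{k_0}\sum_{\varphi\in\mathcal D}(|\zeta_\varphi|-x)_+ .
\]
The variable $Z(b^0)/k_\omega(b^0)$ is centered with variance at most $\sigma^2$, so the first term has mean at most $\sigma/2$. By Eq.(\ref{conc}), $\E(|\zeta_\varphi|-x)_+\le(2\Omega/x)e^{-x^2/(2\Omega)}$. Choose $x=t\Omega/10$, so that $e^{-x^2/(2\Omega)}\le\alpha S/(eK)$. Since $t^2\Omega_0\ge200$,
\[
\E F\le\frac\sigma2+\frac{2t}5+\frac{20}{et\Omega_0}\le\frac{\sigma+t}2 .
\]
Eq.(\ref{conc}) and the inequality $(z-1)_+^2\ge z^2/2-1$, valid for $z\ge0$, yield
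\[
\PP(F\ge t)\le e^{-(t/\sigma-1)_+^2/8}\le2e^{-t^2/(16\sigma^2)}.
\]
Summing over $T$ proves Eq.(\ref{dev}).

\paragraph{2. Normalized JT.}
Let $\mu=\mu_M$, and let $w_j=\mu u_j+\xi_j$ be the proxy of all the rows of sensor $j$. The score is proportional to $\sum_jw_j\cdot v(\Delta_j)$, and $\widehat b$ scores at least as much as the true configuration. With $\psi_j(\varphi)=\varphi$ and $\omega_j=1$, Eq.(\ref{margin}) gives $Z(\widehat b)\ge\mu\eta\,k(\widehat b)$. The result follows from Eq.(\ref{dev}) with $t=\mu\eta$, $\Omega_0=J$ and $\Lambda'=\Lambda$, because $\mu^2\ge M/2$.

\paragraph{3. JT.}
Write $w_j=\chi_ju_j+P_jg_j$ and $c_j=\|y_j\|/\max_i\|y_i\|\in[1/\kappa,1]$. The score is now proportional to
\[
\sum_j\big(c_j\chi_j^2u_j+c_j\chi_jP_jg_j\big)\cdot v(\Delta_j).
\]
We first control the $\chi_j$. Apply Eq.(\ref{dev}) with the scalars $\xi_j=\mu-\chi_j$ and $\psi_j(\varphi)=\mathbf 1\{\varphi\notin\Delta_j^*\}$, and with $\omega_j=1$, $\Omega_0=J$, $\Lambda'=S/2$, $t=\mu/2$. Also apply Eq.(\ref{conc}) to $\sum_j\xi_j$. Outside an event of probability at most $2|\cT|e^{-\alpha MJ/128}+e^{-MJ/16}$,
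\[
\sum_j\chi_j\ge\frac{\mu J}2,\qquad\text{and}\qquad\sum_j\chi_jk_j(b)\ge\frac{\mu k(b)}2\quad\text{whenever }k(b)\ge\alpha SJ .
\]
Condition on such values of the $\chi_j$, and now put $\omega_j=c_j\chi_j^2$ and $\Omega_0=MJ/(8\kappa)$. By Cauchy--Schwarz, $\Omega\ge\Omega_0$, and $k(b)\ge\alpha SJ$ implies $k_\omega(b)\ge\alpha S\Omega_0$.

Take $\xi_j=g_j$ and $\psi_j(\varphi)=c_j\chi_jP_j\varphi$. The conditions of step 1 hold with $\Lambda'=\Lambda$, since $c_j^2\chi_j^2\le\omega_j$. By Eq.(\ref{margin}), $Z(\widehat b)\ge\eta\,k_\omega(\widehat b)$. Eq.(\ref{dev}) with $t=\eta$ bounds the conditional probability of failure by $2|\cT|e^{-\alpha\rho MJ/(256\kappa)}$. Adding the three terms and using $\rho<1\le\kappa$ gives Eq.(\ref{new}). \qed

\section*{Appendix C: Proof of Theorem \ref{thmRJT}}

We analyse the initial supports, then a single update, then the whole run, and finally choose the parameters. Note that $\lambda\mu_m\eta=\lambda^2\Lambda=2\gamma$ and $\gamma S\le m\rho/2$. We assume $m\rho\le1$, which our choice will eventually satisfy.

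\paragraph{1. The support attached to $T^*$.}
Define
\[
e_0=\frac1{\eta SJ}\sum_ju_j\cdot\big(v(\Delta_j^*)-v(\Delta_j^{T^*})\big).
\]
By Eq.(\ref{margin}), $\sum_jd(\Delta_j^{T^*},\Delta_j^*)\le e_0SJ$. Let $a=\mu_{M_0}\eta\sqrt J$ and $\tau=\sqrt{2\log(K/S)}$, and suppose that $a>\tau$.

Write $J^{-1/2}\sum_jw_j^0\cdot T_j^*(\varphi)=z_\varphi+\zeta_\varphi$, where $z_\varphi$ is the mean. By Lemma \ref{proxy}, $\PP(\pm\zeta_\varphi\ge x)\le e^{-x^2/2}$, so $\E(\pm\zeta_\varphi-x)_+\le\sqrt{\pi/2}\,e^{-x^2/2}$ for $x\ge0$. Pair each $\varphi\in\Delta_1^*\setminus\Delta^{T^*}$ with a distinct $\varphi'\in\Delta^{T^*}\setminus\Delta_1^*$. Every pair satisfies $a\le z_\varphi-z_{\varphi'}\le\zeta_{\varphi'}-\zeta_\varphi$, and hence
\[
(1-\tau/a)(z_\varphi-z_{\varphi'})\le z_\varphi-z_{\varphi'}-\tau\le(\zeta_{\varphi'}-\tau)_++(-\zeta_\varphi)_+ .
\]
The differences $z_\varphi-z_{\varphi'}$ sum to $aSe_0$. We extend the sums on the right to all $\varphi'\in\mathcal D$ and all $\varphi\in\Delta_1^*$, and use $Ke^{-\tau^2/2}=S$. This gives
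\begin{equation}\label{init}
\E e_0\le\frac{\sqrt{2\pi}}{a-\tau}.
\end{equation}

\paragraph{2. One update.}
Fix $t$, let $j=j(t)$, and let $\E_t$ be the expectation given the initial blocks and the blocks before $t$. Under $\E_t$, the vector $\xi_t=w_t-\mu_mu_j$ is regular. We write $\langle\cdot\rangle$ for the average over $T\sim\pi_t$, and put
\[
v_T=v(\Delta_j^T)-v(\Delta_j^*),\quad\bar v=\langle v_T\rangle,\quad k_T=d(\Delta_j^T,\Delta_j^*),\quad\bar k_t=\langle k_T\rangle=\ell_t(\Delta_j^*),\quad r_T=\ell_t(\Delta_j^T).
\]
Eq.(\ref{iso}), convexity and the triangle inequality give
\begin{equation}\label{four}
\|\bar v\|^2\le2\Lambda\bar k_t,\qquad\|v_T-\bar v\|^2\le2\Lambda r_T,\qquad\langle\|v_T-\bar v\|^2\rangle\le\Lambda\langle r_T\rangle,\qquad\langle r_T\rangle\le2\bar k_t .
\end{equation}
The third bound holds because a variance is half the mean squared distance between two independent copies.

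Let $Q_t=\langle\exp(F_t(\Delta_j^T)-F_t(\Delta_j^*))\rangle$. By Eq.(\ref{margin}), $\lambda\mu_mu_j\cdot v_T\le-2\gamma k_T$. Thus
\[
Q_t\le e^{\gamma\bar k_t}\,e^{\lambda\xi_t\cdot\bar v}\,W,\qquad W=\big\langle\exp\big(\lambda\xi_t\cdot(v_T-\bar v)-2\gamma k_T-\gamma r_T\big)\big\rangle .
\]
Eq.(\ref{conc}) gives $\E_tW\le\langle e^{\gamma X_T}\rangle$, where $X_T=\|v_T-\bar v\|^2/\Lambda-r_T-2k_T$. By Eq.(\ref{four}),
\[
\langle X_T\rangle\le-2\bar k_t,\qquad X_T\le S,\qquad|X_T|\le r_T+2k_T\le3S,\qquad\langle X_T^2\rangle\le12S\bar k_t .
\]
Since $e^z\le1+z+z^2$ for $z\le1$, it follows that $\E_tW\le\exp(-(2-6m\rho)\gamma\bar k_t)$.

For $0<\theta\le1/2$, Eq.(\ref{conc}) and Eq.(\ref{four}) also give
\[
\Big(\E_te^{\frac\theta{1-\theta}\lambda\xi_t\cdot\bar v}\Big)^{1-\theta}\le\exp\Big(\frac{2\theta^2}{1-\theta}\gamma\bar k_t\Big)\le e^{4\theta^2\gamma\bar k_t}.
\]
H\"older's inequality with exponents $1/\theta$ and $1/(1-\theta)$ now yields
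\begin{equation}\label{step}
\E_tQ_t^\theta\le e^{-\theta\nu\gamma\bar k_t},\qquad\nu=1-6m\rho-4\theta .
\end{equation}

\paragraph{3. The whole run.}
Let $B=n\gamma SJ$ and $\bar\alpha=(nSJ)^{-1}\sum_t\bar k_t$. By Eq.(\ref{step}), $\prod_tQ_t^\theta e^{\theta\nu\gamma\bar k_t}$ has mean at most $1$. By Markov's inequality, with probability at least $1-e^{-\theta x}$,
\[
\nu B\bar\alpha\le x-\sum_t\log Q_t .
\]
The product of the $Q_t$ telescopes:
\[
\prod_tQ_t=\frac1{|\cT|}\sum_{T\in\cT}\exp\sum_t\big(F_t(\Delta_{j(t)}^T)-F_t(\Delta_{j(t)}^*)\big).
\]
We keep only the term $T=T^*$. In its exponent, the means of the proxies contribute $-2Be_0$. The penalties contribute at least $-Be_0$, because $\ell_t$ is $1$-Lipschitz for $d$. What remains is $-Y$, where
\[
Y=\lambda\sum_t\xi_t\cdot\big(v(\Delta^*_{j(t)})-v(\Delta^{T^*}_{j(t)})\big).
\]
Given the initial blocks, $Y$ is centered with variance at most $2\lambda^2\Lambda SnJ=4B$. Hence, with probability at least $1-e^{-\theta x}$,
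\begin{equation}\label{run}
\nu\bar\alpha\le\frac{\log L+x+Y}B+3e_0 .
\end{equation}
Finally, given all the measurements, $1-R$ is an average of $J$ independent variables in $[0,1]$, and its mean is $\bar\alpha$. So $\E(1-R-\bar\alpha)^2\le1/(4J)$.

\paragraph{4. Choice of the parameters.}
Let $\mathcal E=MJ\eta^2$, $p=\tau^2/\mathcal E$ and $p'=2\Lambda\log L/(\alpha S\mathcal E)$. Define $\delta$ by $1-2\delta=1/(1+\varepsilon)$, so that $p+p'\le1-2\delta$. Take
\begin{equation}\label{param}
M_0=\lceil(p+\delta)M\rceil,\qquad m=\big\lfloor\min(M,1/\rho)^{1/2}\big\rfloor,\qquad n=\lfloor(M-M_0)/m\rfloor .
\end{equation}
Then $m\to\infty$, $m=o(M)$ and $m\rho\to0$. We have $a-\tau\ge\sqrt{\mathcal E}\,(\sqrt{p+\delta-1/M}-\sqrt p)\to\infty$, so $\E e_0\to0$ by Eq.(\ref{init}). Also $n\mu_m^2\ge(p'+\delta-o(1))M$. Since $\Lambda\le2S$ and $p'+\delta\le1$,
\[
B\ge(p'+\delta-o(1))\frac{\mathcal ES}{2\Lambda}\to\infty,\qquad\frac{\log L}B\le\frac{\alpha p'}{p'+\delta-o(1)}\le(1-\delta)\alpha+o(1).
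\]
Use Eq.(\ref{run}) with $\theta=B^{-1/3}$ and $x=B^{2/3}$. Then $\nu\to1$ and $\theta x\to\infty$, while $x/B$, $Y/B$, $e_0$ and $1-R-\bar\alpha$ tend to $0$ in probability. Thus $1-R\le(1-\delta/2)\alpha$ with probability tending to $1$. All the bounds depend only on the parameters, which gives uniformity. \qed

\section*{Appendix D: Proof of Theorem \ref{thmLB}}

We let most of the energy of each signal sit on known atoms, with random coefficients that imitate Gaussian noise. Step 1 constructs these coefficients, and step 2 recalls three classical inequalities. Steps 3--5 prove case 1, and step 6 proves case 2. Throughout, $\delta>0$ is a small constant depending on $\alpha$ and $\varepsilon$. Implicit constants may depend on $\alpha$ and $\varepsilon$, and statements are meant far enough along the sequence.

\paragraph{1. Nonnegative coefficients that imitate noise.}
Let $D\ge8M$ and $g=\lfloor D/(8M)\rfloor$. Among the coordinates of $\mathbb R^D$, form $4M$ disjoint groups of $g$ pairs. Independently in each group, choose one pair uniformly and give it the values $(\cos\vartheta,\sin\vartheta)/\sqrt{4M}$, with $\vartheta$ uniform on $[0,\pi/2]$. All other coordinates are zero. The resulting vector $x$ is nonnegative, with $\|x\|=1$ and $\sum_lx_l\le\sqrt{8M}$.

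Let $H$ be an $M\times D$ standard Gaussian matrix and $z$ a standard Gaussian vector, with $x,H,z$ independent. We claim that the law of $(H,Hx)$ has a density with respect to that of $(H,z)$, with second moment at most $e^{7M/g}$.

For $0<r<1$, consider first $(H,\,rHx+\sqrt{1-r^2}\,z)$. By Mehler's formula, its relative density given $x$ is $\prod_{i=1}^M\sum_{k\ge0}r^k\mathsf h_k((Hx)_i)\,\mathsf h_k(z_i)$, where the $\mathsf h_k$ are the orthonormal Hermite polynomials. If $x'$ is an independent copy of $x$, the unconditional density therefore has second moment
\[
\E(1-r^2x\cdot x')^{-M}\le\E(1-x\cdot x')^{-M}.
\]
Now $x\cdot x'$ is the average of $4M$ independent variables $c_i$, equal to $\cos(\vartheta-\vartheta')$ with probability $1/g$ and to $0$ otherwise. We have $1-\cos s\ge(2s/\pi)^2$ on $[0,\pi/2]$, and $\E|U-U'|^{-1/2}=8/3$ for independent uniform variables on $[0,1]$. The arithmetic--geometric mean inequality gives
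\[
\E(1-x\cdot x')^{-M}\le\big(\E(1-c_1)^{-1/4}\big)^{4M}\le\Big(1+\frac5{3g}\Big)^{4M}\le e^{7M/g}.
\]
Applying Cauchy--Schwarz and letting $r\to1$, we get $(\E F(H,Hx))^2\le e^{7M/g}\,\E F(H,z)^2$ for all bounded continuous $F$. The claim follows by $L^2$ duality.

Below, $y_j$ contains a term $\sigma\sum_{l=1}^Dx_{jl}f_l$. Here the $f_l$ are orthonormal, and the $x_j$ are independent copies of $x$, independent of the supports. Let $G_j=\sqrt MA_j$ and $H_j=[G_jf_1|\dots|G_jf_D]$. In the \emph{ideal model}, we replace the term $\sigma H_jx_j$ of $\sqrt Ms_j$ by $\sigma z_j$, with $z_j$ an independent standard Gaussian vector. By the claim, every decoder satisfies
\begin{equation}\label{transfer}
\PP(R\ge1-\alpha)^2\le e^{O(M^2J/D)}\;\PP_{\rm ideal}(R\ge1-\alpha).
\end{equation}

\paragraph{2. Three inequalities.}
(a) \emph{Johnson's bound.} Let $e,e_1,\dots,e_l$ have norm at most $1$, with $e\cdot e_i\ge\nu>0$ and $e_i\cdot e_{i'}\le\nu^2/2$ for $i\ne i'$. Then $(l\nu)^2\le\|\sum_ie_i\|^2\le l+l^2\nu^2/2$, so $l\le2/\nu^2$.

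(b) \emph{Change of measure} \cite{Arimoto}. Let a message $W$ be uniform among $n$ values, and let the data have density $\cL_W$ with respect to a fixed probability measure $Q$. If a list of at most $l$ messages is computed from the data, then
\begin{equation}\label{arimoto}
\PP(W\in\text{list})^{1+\delta}\le(l/n)^\delta\;\E\cL_W^\delta .
\end{equation}
This is H\"older's inequality applied to $\E_W\E_Q[\cL_W\mathbf 1\{W\in\text{list}\}]$. The expectation in Eq.(\ref{arimoto}) is under the joint law of the message and the data.

(c) \emph{A Gaussian moment.} Let $Y=X+Z$, where $X$ and $Z$ are independent centered Gaussian variables with $\operatorname{Var}Z\ge\sigma^2$. Let $p$ denote densities. Then
\begin{equation}\label{renyi}
\E\left(\frac{p(Y|X)}{p(Y)}\right)^\delta\le\exp\left(\delta(1+\delta)\frac{\operatorname{Var}X}{2\sigma^2}\right).
\end{equation}
Indeed, let $r^2=\operatorname{Var}X/\operatorname{Var}Y$, and let $\tilde Y,\tilde Z$ be the standardized variables. The logarithm of the ratio is $-\frac12\log(1-r^2)+\frac12(\tilde Y-\tilde Z)(\tilde Y+\tilde Z)$. The last term is $r$ times a product of two independent standard Gaussian variables. The moment thus equals $(1-r^2)^{-\delta/2}(1-\delta^2r^2)^{-1/2}$, which is at most $\exp\big(\frac{\delta+\delta^2}2\frac{r^2}{1-r^2}\big)$.

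\paragraph{3. Construction for case 1.}
The hypotheses imply $S/\Lambda\to\infty$ and $M\eta^2=o(\rho^2)\to0$. We may replace $L$ by $\min(L,\lceil e^{JS/\Lambda}\rceil)$: if this changes $L$, the new $\Gamma(L)$ is at least $2J$, while $MJ\eta^2=o(J)$. Assume $(1+\delta)\alpha<1$ and set
\[
h=\Big\lceil\frac{(1+\delta)\alpha S}\Lambda\Big\rceil,\quad q=\Big\lfloor\frac{K-S}{h\Lambda}\Big\rfloor,\quad D=\Big\lceil\frac S\Lambda\Big\rceil-h,\quad\nu=\delta\alpha,\quad\cH=h\log q+\log L .
\]
Then $h\Lambda\le S$, both $h$ and $D$ are of order $S/\Lambda$, and $\log q\sim\log(K/S)$. Consequently
\begin{equation}\label{entropy}
\log L=O(Jh),\qquad h=o(\cH),\qquad h\,\Gamma(L)/2\le(1+\delta+o(1))\,\cH .
\end{equation}

\emph{Dictionary.} We work in $\mathbb R^K$ and divide the atoms into clusters. Atoms of different clusters are orthogonal, and distinct atoms of one cluster have inner product $1-\eta$. There are $hq$ \emph{mobile} clusters of size $\Lambda$, indexed by $\{1,\dots,h\}\times\mathbb Z_q$. There are $D$ \emph{fixed} clusters of size at most $\Lambda$, with $S-h\Lambda$ atoms in total. The remaining atoms are singletons. The Gram matrix is positive definite and has norm at most $\Lambda$; it is the identity if $\Lambda=1$. The normalized sum $f$ of a cluster satisfies $f\cdot\varphi>\sqrt{1-\eta}$ for each of its atoms. We denote these sums by $f_{c,k}$ for the mobile clusters and by $f_1,\dots,f_D$ for the fixed ones.

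\emph{Transformations.} A word $t\in\mathbb Z_q^{J\times h}$ defines permutations $T_j$ that send cluster $(c,k)$ onto cluster $(c,k+t_{jc})$ and fix the other atoms. We choose $L$ words such that, for any two of them $t,t'$ and any $e\in\mathbb Z_q^h$,
\begin{equation}\label{code}
\#\{(j,c):\ t_{jc}-t'_{jc}=e_c\}\le\nu^2Jh/2 .
\end{equation}
This can be done greedily, since a uniform word conflicts with the previous ones with probability at most $Lq^h2^{Jh}q^{-\nu^2Jh/2}<1$. Subtracting $t_{1c}$ from each $t_{jc}$ preserves Eq.(\ref{code}) and makes $T_1$ the identity.

\emph{Signals.} Draw $t$ uniformly among these words and, independently, $i$ uniformly in $\mathbb Z_q^h$. With $a=\eta/\sqrt{1-\eta}$ and $\sigma^2=(1-\delta)(1-\rho)$, let
\[
y_j=a\sum_{c=1}^hf_{c,\,i_c+t_{jc}}+\sum_{l=1}^D(a+\sigma x_{jl})f_l .
\]
This signal has exactly $S$ atoms, all with positive coefficients. Moreover,
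\[
\|y_j\|^2\le a^2\lceil S/\Lambda\rceil+2a\sqrt{8M}+\sigma^2=1-\delta(1-\rho)+o(1)\le1 .
\]
Thus $u_j\cdot\varphi>\eta$ on the support and $u_j\cdot\varphi=0$ elsewhere, so both assumptions hold.

The exponent in Eq.(\ref{transfer}) is $o(MJ\rho)$. This is $o(\cH)$, because $MJ\rho\le\Gamma(L)S/\Lambda=O(\cH)$. It therefore suffices to show that the ideal probability of success is exponentially small in $\cH$.

\paragraph{4. A successful decoder yields a short list.}
Let $\widehat V$ be the set of the $SJ$ pairs $(j,\varphi)$ with $\varphi\in\widehat\Delta_j$. For a word $t$, the \emph{track} $(c,k)$ is the set of the $\Lambda J$ pairs $(j,\varphi)$ with $\varphi$ in cluster $(c,k+t_{jc})$. The tracks of one word are disjoint. Let $V(t,i)$ be the union of the tracks $(c,i_c)$. Its size is between $(1+\delta)\alpha SJ$ and $SJ$, so $R\ge1-\alpha$ implies
\begin{equation}\label{overlap}
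|\widehat V\cap V(t,i)|\ge\nu SJ .
\end{equation}
By Eq.(\ref{code}), $|V(t,i)\cap V(t',i')|\le\nu^2SJ/2$ whenever $t\ne t'$. Apply Johnson's bound to the indicator vectors divided by $\sqrt{SJ}$. At most $2/\nu^2$ words satisfy Eq.(\ref{overlap}) for some $i$.

Call a track \emph{heavy} if it contains at least $\nu\Lambda J/2$ elements of $\widehat V$. Each word has at most $2S/(\nu\Lambda)=O(h)$ heavy tracks. Eq.(\ref{overlap}) forces at least $\nu h/2$ of the true tracks $(c,i_c)$ to be heavy.

For each $C\subset\{1,\dots,h\}$, list the pairs $(t',i'_C)$ such that $t'$ is one of the above $2/\nu^2$ words and all its tracks $(c,i'_c)$, $c\in C$, are heavy. This list has size $e^{O(h)}$. If the decoder succeeds, there is a set $C$ with $|C|\ge\nu h/2$ whose list contains $(t,i_C)$.

\paragraph{5. No short list is reliable.}
Fix $C$ with $|C|\ge\nu h/2$, and let $P_C$ be the ideal probability that its list contains $(t,i_C)$. After the known terms are subtracted, the data consist of the matrices $G_j$ and the vectors
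\[
Y_j=a\sum_{c=1}^hG_jf_{c,\,i_c+t_{jc}}+\sigma z_j .
\]
Let $Q$ make the entries of the $Y_j$ independent $\mathcal N(0,\sigma^2+ha^2)$ variables, independent of the matrices. Let $\cL(t,i)$ be the density of the data given $(t,i)$ with respect to $Q$. The density given $(t,i_C)$ is
\[
\cL(t,i_C)=q^{|C|-h}\sum_{C'\supset C}\ \sum_{i':\,\{c\,:\,i'_c=i_c\}=C'}\cL(t,i').
\]
Condition on $(t,i)$, on the $Y_j$, and on the true columns $G_jf_{c,i_c+t_{jc}}$. The other columns $G_jf_{c,k}$ remain independent standard Gaussian vectors, and we integrate them out. Each term $\cL(t,i')$ of the inner sum has the same conditional mean $\cL_{C'}$. It is a product of $MJ$ independent ratios of the form in Eq.(\ref{renyi}), in which $X$ is an entry of $a\sum_{c\in C'}G_jf_{c,i_c+t_{jc}}$. Hence
\[
\E\cL_{C'}^\delta\le e^{\delta|C'|I},\qquad I=(1+\delta)\frac{MJa^2}{2\sigma^2}.
\]
The inner sum has at most $q^{h-|C'|}$ terms. The map $z\mapsto z^\delta$ is subadditive and concave, so
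\[
\E\cL(t,i_C)^\delta\le\sum_{C'\supset C}q^{\delta(|C|-|C'|)}e^{\delta|C'|I}.
\]
We apply Eq.(\ref{arimoto}) with $n=Lq^{|C|}$, and use $|C'|\le h$:
\[
P_C^{1+\delta}\le e^{O(h)}\max_{C'\supset C}e^{-\delta(\log L+|C'|\log q-|C'|I)}\le e^{O(h)}\max_{C'\supset C}e^{-\delta\frac{|C'|}h(\cH-hI)} .
\]
By the hypothesis and Eq.(\ref{entropy}),
\[
hI\le\left(\frac{(1+\delta)^2(1-\varepsilon)}{1-\delta}+o(1)\right)\cH\le\Big(1-\frac\varepsilon2\Big)\cH
\]
for small $\delta$. Thus $P_C^{1+\delta}\le\exp(O(h)-\delta\nu\varepsilon\cH/4)$. There are at most $2^h$ sets $C$, and $h=o(\cH)$. The ideal probability of success is therefore exponentially small in $\cH$, which proves case 1.

\paragraph{6. Case 2.}
Let $f,f_0,f_1,\dots,f_D$ be an orthonormal basis of a subspace $E$ of $\mathbb R^{K-S}$, with $D=S-2$. Put $\psi_\pm=\pm\sqrt{1-\eta}\,f+\sqrt\eta\,f_0$. Choose two disjoint bases $\Delta_+$ and $\Delta_-$ of $E$, made of unit vectors within distance $\delta\eta/3$ of $\psi_+$ and $\psi_-$ respectively. Complete the dictionary with an orthonormal basis of $E^\perp$.

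Assume $2\alpha<1-\delta$. Fix a set $\mathcal J$ of $J'=\lceil2\alpha J/(1-\delta)\rceil$ sensors that does not contain the first one. Since $MJ\eta^2=o(J)$, we may replace $L$ by $\min(L,\lfloor e^{\delta^4J'/8}\rfloor)$. Hoeffding's inequality and a greedy choice then give $L$ words $t\in\{\pm1\}^{\mathcal J}$ with pairwise inner products at most $\delta^2J'/2$. Put $t_j=1$ for $j\notin\mathcal J$. The permutation $T_j$ exchanges $\Delta_+$ and $\Delta_-$ if $t_j=-1$, and is the identity otherwise.

Draw $t$ uniformly. With $a=(1+\delta)\eta/(2\sqrt{1-\eta})$ and $\sigma^2=1-\delta$, let
\[
y_j=at_jf+\tfrac12(1+\delta)\sqrt\eta\,f_0+\sigma\sum_{l=1}^Dx_{jl}f_l,\qquad\Delta_j^*=\Delta_{t_j}.
\]
The signal lies in the span of $\Delta_j^*$, and for a generic choice of the bases its $S$ coefficients are almost surely nonzero. We have $\|y_j\|^2=1-\delta+O(\eta)\le1$, $y_j\cdot\psi_{t_j}=(1+\delta)\eta$ and $y_j\cdot\psi_{-t_j}=0$. Both assumptions follow.

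Given the output of a decoder, let $\widehat t_j=(|\widehat\Delta_j\cap\Delta_+|-|\widehat\Delta_j\cap\Delta_-|)/S\in[-1,1]$. The fraction of atoms missed at sensor $j$ is at least $(1-t_j\widehat t_j)/2$. So $R\ge1-\alpha$ implies $\sum_{j\in\mathcal J}t_j\widehat t_j\ge\delta J'$. By Johnson's bound, at most $2/\delta^2$ words satisfy this inequality.

In the ideal model, the word enters the data only through the vectors $at_jG_jf+\sigma z_j$, $j\in\mathcal J$. Let $Q$ replace their entries by independent $\mathcal N(0,a^2+\sigma^2)$ variables. Eq.(\ref{arimoto}) and Eq.(\ref{renyi}) give
\[
\PP_{\rm ideal}(R\ge1-\alpha)^{1+\delta}\le\Big(\frac{2e^{I}}{\delta^2L}\Big)^\delta,\qquad
I=(1+\delta)\frac{MJ'a^2}{2\sigma^2}=\left(\frac{(1+\delta)^3}{(1-\delta)^2}+o(1)\right)\frac{\alpha MJ\eta^2}4 .
\]
For small $\delta$, we have $I\le(1-\varepsilon/2)\log L$, so the ideal probability is at most a fixed negative power of $L$. The exponent in Eq.(\ref{transfer}) is $O(M^2J/S)=o(MJ\eta^2)=o(\log L)$. Hence $\PP(R\ge1-\alpha)\to0$. \qed

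\end{document}
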